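# In-Context Forecasting of Event Schedulers: The Worst-Case Price of Unknown Durations Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Event foundation models can be pretrained on discrete-event simulators and then asked to forecast an unseen system from one history. The existing guarantee charges $\frac p2\log N$ for $p$ smooth parameters over $N$ events. It omits deterministic delays and hard timeouts, where log loss can be infinite. We study *schedulers*: randomized programs that build event times by adding $p$ unknown durations and fresh uniform jitter, and that learn about time only through comparisons. For any countable class of schedulers, we construct one scale-equivariant forecaster whose expected cumulative squared Hellinger distance from the oracle is $O(\text{description length}+p^2\log M)$. Here $M\ge p$ bounds the number of scheduled events, logged or not, and the integer coefficients in each delay. The bound is uniform over all positive durations and needs no mixing or dominating measure. On average, it also transfers to Bayes-optimal pretraining, for any prior on the durations. For large $M$, a simulator with unlogged events attains the rate. For complete logs with deterministic delays in $[1,2]$ and timestamps rounded to integers, the worst-case Bayes redundancy under a uniform prior is $(p(p+1)+o(1))\log N$. All results are information-theoretic.

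## 1 Introduction

Many event streams come from systems that schedule their own future. A request starts a timer, a reply cancels it, and a timeout starts a retry. Delays may be random or exact, their scales may differ by many orders of magnitude, and the log may omit intermediate steps. EventFM (Anonymous, 2026) pretrains a transformer on a simulator of such systems, called EventSS, and forecasts new ones from a single history. This raises a basic question. How much history is needed to forecast a system whose durations are unknown?

The analysis of EventFM answers this when the law of the log varies regularly with the parameters in Kullback–Leibler divergence. Its Remarks 7 and 8 set aside deterministic delays, hard thresholds, and the cost of normalizing time and marks. Yet the model's largest relative gain in time CRPS occurs on deterministic scenarios.

These cases pose three difficulties. Different values of an exact delay give mutually singular laws, so no countable set of parameter values approximates the model. Ratios of durations are unbounded, so a tiny jitter can be hidden inside a long delay. Finally, an oracle that knows the durations can read hidden state from the low-order digits of a timestamp, which a learner may be unable to do.

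We make two contributions. (1) We prove a **uniform guarantee** for simulators that only add and compare times. Over any countable class, one forecaster has cumulative squared Hellinger risk $O(\log(1/\pi(S))+p^2\log M)$ for every simulator $S$ and all values of its $p$ durations. Here $\pi(S)$ is a chosen weight and $M$ is the size of a run. The result extends to regular delay densities and Lipschitz dependence on elapsed times. It also yields a prior-averaged bound for the normalized Bayes predictor that EventFM targets. (2) We show that the **quadratic price** is necessary in the worst case. With unlogged events and $M$ large relative to $p$, the rate is $\min\{N,p^2\log M\}$. With complete logs, deterministic delays in $[1,2]$ and rounded timestamps, the sharp worst-case coefficient of $\log N$ in log loss is $p(p+1)$.

## 2 Background and Related Work

**In-Context Event Models.** Prior-fitted networks approximate Bayesian prediction (Müller et al., 2022; Nagler, 2023). FIM-PP is pretrained on intensity kernels (Berghaus et al., 2026), and EventFM on event queues. EventFM's risk bounds follow Clarke & Barron (1990) and require prior mass on Kullback–Leibler neighborhoods. We require no such mass for the durations.

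**Prediction with Hidden State.** Csiszár & Shields (1996) determine the redundancy of discrete-time renewal processes. Han et al. (2024) obtain optimal prediction rates for these and for hidden Markov models, without mixing conditions. Their approach needs finite redundancy, which already fails for one exact delay. Generalized semi-Markov processes are the standard formalism for discrete-event systems (Glynn, 1989), and fixed delays can destroy their long-run stability (Brázdil et al., 2011). Inference methods exist for related models (de Matos Pedro et al., 2012; Marzen & Crutchfield, 2020). We know of no earlier single-trajectory bound that is uniform over real durations and allows hidden events. The closest result on hidden sums is De et al. (2018), who learn integer sums from independent samples. Their bounds for three or more unknown summand values grow with the largest value. Ours depends on the number of summands instead.

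**Borrowed Tools.** We aggregate forecasts with the Soft-Bayes update (Orseau et al., 2017), analyzed through a bounded test as in $\rho$-estimation (Baraud et al., 2017). Describing a model by data points and a few extra bits comes from sample compression (Ashtiani et al., 2018). Replacing real weights by finite sign information follows Frank & Tardos (1987). Lemma 4 adapts a counting lemma of Goemans (see Radzik, 1998), and Lemma 7 is a form of Siegel's lemma. One lower bound uses the decision trees of Kane et al. (2017).

**Next-event forecasting.** A *log* is $H_N=(e_1,\dots,e_N)$, where $e_n=(\tau_n,\kappa_n)\in\mathbb R\times\mathbb N$ and $\tau_1=0$. For a law $P$ on logs, the *oracle* $P_n$ is the conditional law of $e_{n+1}$ given $H_n$. A *forecaster* $F$ gives a law $F_n$ for $e_{n+1}$ from $H_n$ alone. It is *scale-equivariant* if rescaling the timestamps rescales the forecast. Its risk is

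$$\mathcal R(P,F)=\mathbb E_P\sum_{n=1}^{N-1}h^2(P_n,F_n),\qquad h^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\in[0,2].$$

We use the standard facts that $h$ is a metric, $h^2$ is jointly convex, $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$, and $h^2\le D_{\rm KL}$. In particular, a small risk requires predicting exact delays exactly. We write $\mathsf H$ for entropy and $I$ for mutual information.

## 3 Event Schedulers

### 3.1 The model

**Definition 1 (Scheduler).** Fix $p\ge1$, $N\ge2$ and a *size* $M\ge\max\{N,p,10\}$. A scheduler $S$ is a randomized procedure with arbitrary memory. It is not told the durations $\theta\in(0,\infty)^p$. It grows a tree of at most $M$ nodes from a root at time $0$.

To create a node $v$, it chooses an existing parent $\mathrm{pa}(v)$, a vector $c_v\in\mathbb Z^p$ with $\|c_v\|_1\le M$, and an index $i_v\in\{0,\dots,p\}$. The node receives the time

$$T_v=T_{\mathrm{pa}(v)}+\langle c_v,\theta\rangle+x_v .$$

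The *jitter* $x_v$ is $0$ if $i_v=0$, and is otherwise a fresh uniform draw from $[0,\theta_{i_v}]$. The scheduler is then told $\operatorname{sign}(T_v-T_w)$ for all earlier nodes $w$.

At the end it selects nodes $v_1,\dots,v_N$ and marks $\kappa_1,\dots,\kappa_N$. The log has $\tau_n=T_{v_n}-T_{v_1}$, and its law is $P_{S,\theta}$.

Nodes play the role of pending opportunities. Finding the next one to execute takes only comparisons. Cancellation, capacities, gates, priorities and rescheduling with a fresh draw are operations on memory. A hard threshold on elapsed time is a comparison with an extra node. Causal links are hidden, and any node may go unlogged.

### 3.2 Other delay laws and state dependence

**Definition 2 (Extended scheduler).** An extended scheduler with constants $A\ge1$ and $\alpha\in(0,1]$ has two further abilities.

(a) It may use the jitter $\theta_{i_v}\zeta$. Here $\zeta\ge0$ is a fresh draw, which the scheduler does not see, from a density $f$ of its choice satisfying $\int_t^\infty f\le At^{-\alpha}$ and $\|f(\cdot+t)-f\|_1\le At^\alpha$ for all $t>0$.

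(b) In each round, the joint law of its new memory state, its decision and $\zeta$ may depend on the elapsed times $(T_v-T_w)/\theta_i$, clipped to $[-M,M]$. This dependence must be $M$-Lipschitz from the supremum norm to total variation.

At mean one, the seven random delay families of EventSS satisfy (a) with $\alpha=1/2$ over their stated shape ranges. Indeed, each is unimodal and gives mass $O(\sqrt t)$ to intervals of length $t$. The deterministic family is covered by Definition 1.

## 4 Theoretical Results

### 4.1 One forecaster for all durations

**Theorem 1 (Uniform guarantee).** *Let $\mathcal S$ be a countable set of schedulers, with weights $\pi(S)>0$ of total at most one. There is a scale-equivariant forecaster $F$ such that, for every $S\in\mathcal S$ with its own $p,M,N$, and every $\theta\in(0,\infty)^p$,*

$$\mathcal R(P_{S,\theta},F)\le C\Big(\log\frac1{\pi(S)}+p^2\log M\Big).$$

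*The constant $C$ is absolute. The same holds for extended schedulers with common constants $A,\alpha$, with $C$ depending only on these. For any law within total variation $\varepsilon$ of $P_{S,\theta}$, the bound holds with an additional term $CN\varepsilon$.*

The class may contain every computable scheduler at every horizon, with $\log(1/\pi(S))$ proportional to program length. The forecaster then needs no knowledge of $S$, $p$, $M$ or $N$.

The proof (Appendices A–C) has three steps. First, bounded integer combinations of the durations occupy only $O(p\log M)$ binary scales. So $O(p^2\log M)$ bits of $\theta$ govern the hidden dynamics. Second, the remaining digits surprise a learner at most $O(p^2)$ times. Third, all the hidden state that the oracle reads from these surprises can be recovered from the log with $O(p^2\log M)$ bits of advice.

### 4.2 Pretraining with an arbitrary prior on durations

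When $\tau_n>0$, let $X_n$ be $H_n$ with times divided by the mean gap and marks renamed in order of first appearance. Let $e^\circ_{n+1}$ be the next delay and mark in the same coordinates. The population target of EventFM's training consists of functionals of $\Pi_n$, the law of $e^\circ_{n+1}$ given $X_n$ (Anonymous, 2026, Proposition 2).

**Corollary 1 (Pretraining).** *Draw $(S,\theta)$ from a prior on schedulers with common $p,M,N$, nondecreasing timestamps and marks in $\{1,\dots,K\}$. Suppose $S$ and $\theta$ are conditionally independent given a countable-valued variable $Z$ drawn with them. Let $O_n$ be the law of $e^\circ_{n+1}$ given $(S,\theta,H_n)$. Then*

$$\sum_{n=2}^{N-1}\mathbb E\big[\mathbf 1\{\tau_n>0\}\,h^2(O_n,\Pi_n)\big]\le C\big(\mathsf H(Z)+I(S;H_N\mid Z,\theta)+p^2\log M+\log K!\big).$$

*Extended schedulers are allowed, with $C$ depending on $A,\alpha$.*

For countable $S$, take $Z=S$. The information term vanishes and the joint prior is unrestricted. If $S$ includes continuous weights, that term is the cost of learning them with the durations known. The oracle $O_n$ sees the true scale and labels, so the bound includes the cost of discarding both. By Cauchy–Schwarz, the average total-variation error is at most the square root of the bound divided by $\sqrt{N-2}$. This controls every mark probability and every value of the delay distribution function.

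### 4.3 The quadratic price

**Theorem 2 (Matching lower bound).** *Let $p\ge2$, $N\ge3$ and $M\ge\max\{2N,25p^4\}$. There is a scheduler $S$ of size $M$ such that, for $\theta$ uniform on $[1,2]^p$, every forecaster satisfies*

$$\mathbb E_\theta\,\mathcal R(P_{S,\theta},F)\ge c\min\{N,\ p^2\log M\},$$

*with $c>0$ absolute. The scheduler is a queue simulator with deterministic delays, two marks, one pending opportunity and unlogged events. The bound holds even if only marks are scored.*

The risk never exceeds $2N$, so this matches Theorem 1. The quadratic price also appears when every event is logged and timestamps have finite precision.

A *ticked simulator* starts with an event at time $0$. After each event, a randomized controller may cancel pending opportunities and create finitely many new ones, with delays in $\{1,\theta_1,\dots,\theta_p\}$. The controller sees only the order of executions and keeps the queue nonempty. The earliest opportunity executes next, with ties broken by creation order. Every event is logged, with a mark chosen by the controller and its time rounded down to an integer. The expected cumulative excess log loss of the Bayes predictor is then $I(\theta;H_N)$.

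**Theorem 3 (Sharp constant in log loss).** *Fix $p\ge1$ and let $\theta$ be uniform on $[1,2]^p$. Every ticked simulator satisfies $I(\theta;H_N)\le p(p+1)\log N+O_p(1)$. One ticked simulator, with three marks and at most two pending opportunities, satisfies*

$$I(\theta;H_N)=\big(p(p+1)+o(1)\big)\log N\qquad(N\to\infty).$$

### 4.4 Interpretation, scope and limitations

**Remark 1 (Why scheduling matters).** The restriction to adding and comparing cannot simply be dropped. Suppose a simulator could reuse a measured interval as a new delay. With $\theta_1=1$ and $\theta_2$ uniform on $(0,1)$, it could iterate $r\mapsto2r\bmod1$ from $r=\theta_2$ using unlogged events, and log one binary digit at each even time. The oracle knows these digits, while a learner sees fair coins. The risk would be at least $(2-\sqrt2)(N-1)$ with only two durations.

**Remark 2 (Scope).**

(i) The forecaster is not computationally efficient, and the constants give no useful bound at EventFM's context length of 255. Corollary 1 concerns the Bayes predictor, not a trained network.

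(ii) We do not cover all of EventSS. Rescheduling with a stored uniform draw falls outside Definitions 1 and 2. So do discontinuous functions of elapsed times that comparisons cannot express.

(iii) The simulators in Theorems 2 and 3 are built for the purpose, and typical systems may be easier. They violate the regularity assumption of Anonymous (2026), so there is no conflict with its theorem. We do not determine the optimal rate for logs that are both complete and exact.

## 5 Conclusion

Simulators that add and compare times can be forecast from a single history, uniformly over their durations. Exact delays, hard timeouts, hidden events and separated time scales do not prevent this. They do change the price: in the worst case, $p$ durations cost order $p^2\log M$, and a parameter count underestimates this by a factor of order $p$. Finding efficient forecasters for useful subclasses is a natural next step.

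## A General Lemmas

**Lemma 1 (Stability).** *If $\mathrm{TV}(P,P')\le\varepsilon$, then $\mathcal R(P,F)\le2\mathcal R(P',F)+12N\varepsilon$.*

*Proof.* Draw $H_n$ from $P$ and then $e_{n+1}$ from $P'_n$. The resulting law is within $\varepsilon$ of the law of $H_{n+1}$ under $P'$, hence within $2\varepsilon$ of its law under $P$. So $\mathbb E_P\mathrm{TV}(P_n,P_n')\le2\varepsilon$ and $\mathbb E_Ph^2(P_n,P'_n)\le4\varepsilon$. Also $\mathbb E_Ph^2(P'_n,F_n)\le\mathbb E_{P'}h^2(P'_n,F_n)+2\varepsilon$. Apply the triangle inequality for $h$ and sum over $n$. □

**Lemma 2 (Aggregation).** *Given countably many forecasters $F^\gamma$ with positive weights $w_\gamma$ of total one, there is a forecaster $F$ such that, for every $P$ and $N$,*

$$\mathcal R(P,F)\le\mathbb E_P\inf_\gamma\Big[42\sum_{n<N}h^2(P_n,F^\gamma_n)+16\log\frac1{w_\gamma}\Big].$$

*Proof.* Start from $w_{\gamma,1}=w_\gamma$ and set $F_n=\sum_\gamma w_{\gamma,n}F_n^\gamma$. Choose jointly measurable versions $\varphi_{\gamma,n}$ of $dF^\gamma_n/dF_n$. Reset them all to $1$ on the $F_n$-null set where $\sum_\gamma w_{\gamma,n}\varphi_{\gamma,n}\ne1$. Update by

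$$w_{\gamma,n+1}=w_{\gamma,n}\,\frac{1+\varphi_{\gamma,n}(e_{n+1})}2 .$$

The weights stay positive and sum to one. Put $\psi=(\varphi-1)/(\varphi+1)\in[-1,1]$. Then $\prod_{n<N}(1-\psi_{\gamma,n}(e_{n+1}))=w_\gamma/w_{\gamma,N}\ge w_\gamma$.

Fix $\gamma$ and $n$. Let $\nu=(F_n^\gamma+F_n)/2$, $V=\int\psi^2d\nu$ and $\eta=h(P_n,F_n^\gamma)$. Since $dF^\gamma_n=(1+\psi)d\nu$ and $dF_n=(1-\psi)d\nu$,

$$\int\psi\,dF_n^\gamma=V,\qquad\int\psi^2dF^\gamma_n\le2V,\qquad h^2(F^\gamma_n,F_n)\le2V.$$

Apply the identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$ to densities of $P_n$ and $F_n^\gamma$ with respect to their sum. Cauchy–Schwarz gives

$$\int\psi\,dP_n\ge V-\eta^2-2\eta\sqrt{2V}\ge V/2-5\eta^2 .$$

Let $W_\gamma=\sum_{n<N}(V/2-5\eta^2)$. Successive conditioning gives $\mathbb E[e^{W_\gamma}\prod_n(1-\psi_{\gamma,n})]\le1$, so $\mathbb E\sum_\gamma w_\gamma^2e^{W_\gamma}\le1$. By Jensen's inequality, $\mathbb E\sup_\gamma[W_\gamma-2\log(1/w_\gamma)]\le0$. Finally, for every $\gamma$,

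$$h^2(P_n,F_n)\le2\eta^2+4V=42\eta^2+8(V/2-5\eta^2).$$

Sum over $n$, take the infimum over $\gamma$, and take expectations. □

**Lemma 3 (Removing the extensions).** *For each extended scheduler $S$ there are an integer $R$ and a scheduler $S'$ of size $M^{O_{A,\alpha}(1)}$ such that $\mathrm{TV}(P_{S,\theta},P_{S',\theta/R})\le2/M$ for all $\theta$.*

*Proof.* Take $R=\lceil\max\{M^3,(2AM^2)^{1/\alpha}\}\rceil$. The scheduler $S'$ simulates $S$ in units of $\theta/R$. For each simulated node $w$ and each $i$, it creates extra nodes at $T_w+k\theta_i/R$ for $|k|\le MR$. Comparisons with these give every clipped elapsed time to within $1/R$. Using these readings changes each round by at most $M/R$ in total variation.

Next, replace $\zeta$ by $(\min\{\lfloor R\zeta\rfloor,R^2\}+U)/R$, with $U$ uniform on $[0,1]$. The integer is drawn by $S'$ and added to the coefficient vector, and $U$ is uniform jitter. Averaging $f$ over cells of length $1/R$ costs at most $\frac R2\int_{|t|\le1/R}\|f(\cdot+t)-f\|_1dt\le AR^{-\alpha}$. Truncation costs at most $AR^{-\alpha}$. Couple the two runs round by round, over at most $M$ rounds. □

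## B Reduction to an Integer Model

Fix a scheduler $S$ and durations $\theta$. Implied constants in this appendix and in C.1–C.2 are absolute.

### B.1 Bands and types

Let $\mathcal A$ and $\mathcal A'$ be the sets of vectors in $\mathbb Z^p$ with $\ell_1$ norm at most $M^2$ and $2M^2$, respectively. Put $L=M^9$.

Sort the nonzero numbers $|\langle a,\theta\rangle|$, $a\in\mathcal A'$, and cut the list wherever two neighbors have ratio above $L^2$. This gives *bands* $[\ell_b,u_b]$, $b=1,\dots,B$, numbered from largest to smallest. Every $\theta_i$ lies in a band. For $b\le B$, define:

- the *unit* $\lambda_b$, the power of two in $(\ell_b/(2L),\ell_b/L]$;
- the *modulus* $Q_b$, the least power of two that is at least $10Mu_b/\lambda_b$;
- the integer vector $m_b=(\lfloor\theta_i/\lambda_b\rfloor)_{i\le p}$.

Set $u_{B+1}=\lambda_{B+1}=0$. For $b\le B$ and $a\in\mathcal A'$,

$$L^2u_{b+1}<\ell_b,\qquad Mu_{b+1}\le\lambda_b,\qquad|\langle a,\theta\rangle|<\ell_b\ \Rightarrow\ |\langle a,\theta\rangle|\le u_{b+1}.\tag{1}$$

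**Lemma 4 (Few scales).** *$\sum_b\log Q_b=O(p\log M)$ and $B=O(p)$.*

*Proof.* Let $R=4M^2L^2$. Call an interval $[2^j,2^{j+1})$ *occupied* if it contains $\langle a,\theta\rangle$ for some integer vector with $\|a\|_1\le R$. Pick one such number from each of $q$ occupied intervals whose indices $j$ have the same parity. In increasing order, each is more than twice the previous one, so their $2^q$ subset sums are distinct. Hence $2^q\le(2qR+1)^p$. There are therefore $O(p\log(pR))=O(p\log M)$ occupied intervals.

For $t\in[\ell_b,L^2u_b]$, some listed number $z$ satisfies $z\le t\le L^2z$. A multiple $2^kz$ with $1\le2^k\le2L^2$ lies in the same dyadic interval as $t$. So the occupied intervals cover the disjoint sets $[\ell_b,L^2u_b]$, and $\sum_b\log(L^2u_b/\ell_b)=O(p\log M)$. Both claims follow from $M\le Q_b\le L^2u_b/\ell_b$. □

The *type* of $\theta$ consists of the sign of $\langle a,\theta\rangle$ and the band of its magnitude for all $a\in\mathcal A'$, the moduli $Q_b$, and the residues $m_b\bmod Q_b$. It does not include the units.

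**Lemma 5 (Types).** *There are $M^{O(p^2)}$ types. The type determines $\langle a,m_b\rangle$ whenever $a\in\mathcal A'$ and $|\langle a,\theta\rangle|\le u_b$. It also determines $\operatorname{sign}(\langle a,m_b\rangle+k)$ for all $a\in\mathcal A'$ and integers $|k|\le2Q_b/5$.*

*Proof.* Any $m$ linear forms on $\mathbb R^p$ have at most $(2em)^p$ sign patterns (Kane et al., 2017, Lemma 2.1). As $|\mathcal A'|=M^{O(p)}$, the numbers $\langle a,\theta\rangle$ have $M^{O(p^2)}$ possible orderings. By Lemma 4, there are $M^{O(p^2)}$ choices for the $O(p)$ cuts, $M^{O(p)}$ for the moduli, and $\prod_bQ_b^p=M^{O(p^2)}$ for the residues.

We have $|\lambda_b\langle a,m_b\rangle-\langle a,\theta\rangle|\le2M^2\lambda_b\le u_b$. If $|\langle a,\theta\rangle|\le u_b$, then

$$|\langle a,m_b\rangle|\le2u_b/\lambda_b<Q_b/2,\tag{2}$$

so this integer is determined by its residue. Otherwise $|\langle a,\theta\rangle|>L^2u_b$, while $\lambda_b|k|\le8Mu_b$. The required sign is then that of $\langle a,\theta\rangle$. □

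### B.2 The rounded model

The edge into $v$ has *level* $b$ if $\theta_{i_v}$ lies in band $b$, and level $B+1$ if $i_v=0$. For nodes $v,w$, let $b(v,w)$ be the smallest level on the path between them, with $b(v,v)=B+1$. Then $d(v,w)=\lambda_{b(v,w)}$ satisfies the ultrametric inequality $d(v,w)\le\max\{d(v,w'),d(w',w)\}$.

Let $a(v,w)\in\mathcal A$ be the signed sum of the coefficient vectors along the path, with signs as in $T_v-T_w$. On an edge of level $b\le B$, put $\hat x=\lfloor x/\lambda_b\rfloor$. For $b=b(v,w)\le B$, let $\hat x(v,w)$ be the signed sum of $\hat x$ over the level-$b$ edges of the path, and set

$$g(v,w)=\langle a(v,w),m_b\rangle+\hat x(v,w).$$

Then $|\hat x(v,w)|\le Q_b/10$, and by (1),

$$|T_v-T_w-\lambda_b\,g(v,w)|\le M^2\lambda_b+M\lambda_b+Mu_{b+1}\le2M^2\lambda_b.\tag{3}$$

In the *rounded run*, each $\hat x_v$ of level $b$ is drawn uniformly from $\{0,\dots,m_{b,i_v}-1\}$. Comparisons are answered by $\operatorname{sign}g(v,w)$, or by $\operatorname{sign}\langle a(v,w),\theta\rangle$ when $b(v,w)=B+1$.

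In either run, the *anchor* $j_n$ of step $n\ge2$ is the least $j<n$ minimizing $d(v_n,v_j)$. Write $b_n,a_n,d_n$ for the values of $b,a,d$ at $(v_n,v_{j_n})$, and put $y_n=\tau_n-\tau_{j_n}$. We call $b_n$ the level of step $n$.

**Definition 3 (Rounded model).** Perform the rounded run. Draw independent $s_n$ uniformly from $[0,M^4)$, and let $U_n$ be their fractional parts. If $b=b_n\le B$, set

$$k_n=\hat x(v_n,v_{j_n})+\lfloor s_n\rfloor,\qquad y_n=\lambda_b\big(\langle a_n,m_b\rangle+k_n+U_n\big).$$

If $b_n=B+1$, set $k_n=0$ and $y_n=\langle a_n,\theta\rangle$. Let $\tilde P$ be the law of the resulting log. The *record* $\Xi$ consists of all marks and all $(j_n,b_n,a_n,k_n)$.

The $U_n$ are independent uniform variables, independent of $\Xi$. We have $k_n\in\mathcal I_{b_n}$, where $\mathcal I_b=\mathbb Z\cap[-Q_b/5,Q_b/5]$ for $b\le B$ and $\mathcal I_{B+1}=\{0\}$. By Lemma 5, **the law of $\Xi$ depends only on $S$ and the type.**

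**Lemma 6 (No near ties).** *In the true run, the following event $\mathcal G$ has probability at least $1-5/M^2$. Every jitter of level $b\le B$ is more than $M^5\lambda_b$ from both ends of its range, and $|T_v-T_w|>M^5d(v,w)$ whenever $d(v,w)>0$.*

*Proof.* The first condition fails with probability at most $2M^6/L$.

Let $D=\{\langle a,\theta\rangle:a\in\mathcal A\}$, a symmetric set. Let $\Sigma_b(v)$ be the sum of the level-$b$ jitters from the root to $v$. Suppose the second condition fails at $v,w$, and put $b=b(v,w)$. By (1), $\Sigma_b(v)-\Sigma_b(w)$ lies in the closed $(M^5+1)\lambda_b$-neighborhood $D_b$ of $D$.

Replace each of $v,w$ by the last node on its ancestral line that is entered by a level-$b$ edge, or by the root if there is none. This preserves $\Sigma_b$. The two resulting nodes differ, because the path from $v$ to $w$ has a level-$b$ edge. Call the later-created one $v'$ and the other $w'$.

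We take a union bound over the creation indices of $v'$ and $w'$. Given everything before $x_{v'}$ is drawn, its level $b$ is known. The difference $\Sigma_b(v')-\Sigma_b(w')$ is then uniform on an interval of length $\theta_{i_{v'}}\ge\ell_b$.

Consider any interval of length $\ell_b/2$. Points of $D$ within $(M^5+1)\lambda_b$ of it differ by less than $\ell_b$, hence by at most $\lambda_b$, by (1). So $D_b$ meets it in length at most $3M^5\lambda_b$. At most $3\theta_{i_{v'}}/\ell_b$ such intervals cover the range, so the conditional probability of hitting $D_b$ is at most $9M^5/L$. There are at most $M^2/2$ pairs, and $(2M^6+4.5M^7)/L\le5/M^2$. □

**Proposition 1 (Approximation).** *$\mathrm{TV}(P_{S,\theta},\tilde P)\le3/M$.*

*Proof.* Let $\omega$ be the transcript of all decisions and answers. The log is a function of $(\omega,y)$. The joint law of $\omega$ and the jitters has density $q(\omega)\prod_{v:\,i_v\ne0}\theta_{i_v}^{-1}$ on the set $\Omega_\omega$ of jitter vectors that are in range and produce the answers in $\omega$. Here $q(\omega)$ is the product of the scheduler's conditional decision probabilities. We change the law in three steps.

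*Step 1: shift the observations.* Fix $s\in[0,M^4)^{N-1}$ and $\omega$. Define $\Delta_1=0$ and $\Delta_n=\Delta_{j_n}+s_nd_n$. For $l<n$, both $d_n$ and $d(v_{j_n},v_l)$ are at most $d(v_n,v_l)$. Induction on $n$ gives

$$|\Delta_n-\Delta_l|\le(n-1)M^4d(v_n,v_l)\le M^5d(v_n,v_l).$$

For any node $v$, let $r(v)$ be the least $n$ minimizing $d(v,v_n)$, and put $\Delta(v)=\Delta_{r(v)}$. Then $\Delta(v_n)=\Delta_n$. Also $d(v_{r(v)},v_{r(w)})\le d(v,w)$. To see this, suppose first that all logged nodes are farther from $v$ than $w$ is. Then $v$ and $w$ have equal distances to each of them, so $r(v)=r(w)$. Otherwise both are within $d(v,w)$ of their nearest logged nodes, and the ultrametric inequality applies. Thus

$$|\Delta(v)-\Delta(w)|\le M^5d(v,w)\quad\text{for all nodes }v,w.$$

Add $\Delta(v)-\Delta(\mathrm{pa}(v))$ to each $x_v$. This fixes the edges without jitter and adds $s_nd_n$ to $y_n$. On $\mathcal G$ it preserves all ranges and all answers. It is therefore a translation of $\Omega_\omega\cap\mathcal G$ into $\Omega_\omega$, where the density is constant. Summing over $\omega$, the laws of $(\omega,y)$ and $(\omega,(y_n+s_nd_n)_n)$ are within $\Pr(\mathcal G^c)$. The same holds for independent random $s$.

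*Step 2: round the observations.* Given $\omega$ and the jitters, the variables $y_n+s_nd_n$ with $d_n>0$ are independent and uniform on intervals of length $M^4d_n$. Replace $y_n$ by $d_n\,g(v_n,v_{j_n})$. By (3), this costs at most $2M^2N/M^4\le2/M$.

*Step 3: round the run.* The log is now the function of $(\omega,\hat x,s)$ given in Definition 3. On $\mathcal G$, each $\hat x_v$ lies in its rounded range, and (3) shows that the true and rounded answers agree. Since $\lambda_b/\theta_i\le1/m_{b,i}$, each probability $\Pr(\omega,\hat x,\mathcal G)$ is at most the probability of $(\omega,\hat x)$ in the rounded run. This step costs at most $\Pr(\mathcal G^c)$.

The total is at most $10/M^2+2/M\le3/M$. □

## C Forecasting in the Rounded Model

### C.1 Surprises

Say that $a$ is *spanned* by a list $(a^{(l)})$ if $z_0a=\sum_lz_la^{(l)}$ for integers with $1\le z_0\le M^4$ and $|z_l|\le M^4$. Whenever such a relation is needed, we take the first in a fixed order.

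**Lemma 7.** *In any sequence from $\mathcal A$, fewer than $2p$ terms are not spanned by their predecessors.*

*Proof.* Take any $2p$ terms. Their $(M^4+1)^{2p}$ combinations with coefficients in $\{0,\dots,M^4\}$ take at most $(4pM^6+1)^p$ values, which is fewer. Subtracting two equal combinations gives a nontrivial relation. Its last term with a nonzero coefficient is spanned by its predecessors. □

Step $n\ge2$ is *new* if $a_n$ is not spanned by the vectors of earlier steps of the same level. For each level $b\le B$, the first step of that level which is not new is its *calibration* step. New steps and calibration steps are *surprises*, and all others are *routine*. Each level has at most $2p$ surprises, so there are $O(p^2)$ in total.

Let $Y$ list the surprises with their anchors, levels and kinds. It is a function of $\Xi$ with $M^{O(p^2)}$ possible values.

Partition $\mathcal A\times\mathcal I_b$ into *classes* by the value of $\langle a,m_b\rangle+k$, or of $\langle a,\theta\rangle$ when $b=B+1$. By Lemma 5, the type determines this partition. For a surprise $n$, let $\Gamma_n$ be the class of $(a_n,k_n)$. Every $(a,k)\in\Gamma_n$ satisfies

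$$|y_n-\langle a,\theta\rangle|\le5Mu_{b_n}.\tag{4}$$

The *summary at time $n$* consists of the type, the list $Y$, the classes of the surprises up to $n$, and the units of the levels calibrated by step $n$.

**Lemma 8 (The summary suffices).** *When step $n+1$ is routine, the law of $e_{n+1}$ given $(H_n,Y)$ in the rounded model is a function of $S$, $H_n$ and the summary at time $n$. This function does not otherwise depend on $\theta$. It commutes with doubling the timestamps and units.*

*Proof.* Fix a value $\xi$ of the record that is consistent with $Y$, and generate the timestamps in order.

At a routine step $t$, take the relation $z_0a_t=\sum_lz_la_l$ over earlier steps of the same level $b$. If $b=B+1$, then $y_t=\sum_lz_ly_l/z_0$. Otherwise $y_t/\lambda_b$ is uniform on the unit interval that starts at

$$k_t+\frac1{z_0}\sum_lz_l\big(\lfloor y_l/\lambda_b\rfloor-k_l\big).$$

In the second case, level $b$ was calibrated before step $t$. So the conditional law of $\tau_t$ is determined by $\xi$, $H_{t-1}$ and the summary at time $t-1$. Let $f_t^\xi$ be its density with respect to the sum of Lebesgue measure and counting measure on the rational span of $\tau_1,\dots,\tau_{t-1}$. This reference measure is the same for all $\xi$.

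At a surprise $t$, the anchor and the level $b$ are fixed by $Y$. As reference measure for $y_t$, use Lebesgue measure divided by $\lambda_b$, or counting measure on $D$ if $b=B+1$. The density at the observed $y_t$ is then $\mathbf 1\{(a_t,k_t)(\xi)\in\Gamma_t\}$.

By Bayes' rule, the posterior is supported on records that agree with $Y$ and the observed marks. On those records it is proportional to

$$\Pr(\Xi=\xi)\prod_{\text{surprises }t\le n}\mathbf 1\{(a_t,k_t)(\xi)\in\Gamma_t\}\prod_{\text{routine }t\le n}f^\xi_t(\tau_t).$$

The first factor depends only on $S$ and the type. The forecast draws $\xi$ from this posterior, then outputs the mark $\kappa_{n+1}(\xi)$ and a time from $f^\xi_{n+1}$. Doubling multiplies all these weights by a common factor and doubles each predicted time. □

### C.2 Recovering the summary

Naming each class directly would take $O(p\log M)$ bits per surprise, or $O(p^3\log M)$ in total. The next lemma saves a factor of $p$ by reading most of each class from the log.

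**Lemma 9 (Advice).** *There is a set of $M^{O(p^2)}$ advice strings and a decoder, neither depending on $\theta$, with the following property. In the rounded model, with probability at least $1-2/M$, some one string lets the decoder compute the summary at time $n$ from $H_n$, for every $n$. For any string, doubling the timestamps doubles the decoded units and changes nothing else.*

*Proof.* The advice begins with the type and $Y$.

*Units.* Let $n$ be the calibration step of level $b$. The earlier steps of this level are all new, so there are fewer than $2p$ and $Y$ gives their anchors. The advice gives the coefficients of the relation $z_0a_n=\sum_lz_la_l$, for which there are $M^{O(p)}$ choices. The decoder computes

$$\rho=z_0y_n-\sum_lz_ly_l=\lambda_b\Big(z_0(k_n+U_n)-\sum_lz_l(k_l+U_l)\Big).$$

Always $|\rho|\le M^5Q_b\lambda_b$. Since $U_n$ is uniform and $z_0\ge1$, we have $|\rho|\ge M^{-2}\lambda_b$ except with probability $2/M^2$, given $\Xi$. With probability at least $1-2/M$, this holds at every calibration step. The advice then gives the integer $\lfloor\log_2|\rho|\rfloor-\log_2\lambda_b$. It has $M^{O(1)}$ possible values and determines $\lambda_b$. Over all $O(p)$ levels, there are $M^{O(p^2)}$ choices.

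*Clusters.* For $1\le c\le B+1$, place $a,a'\in\mathcal A$ in the same *$c$-cluster* if $|\langle a-a',\theta\rangle|\le u_c$. By (1) this is an equivalence relation, and the type determines it. There is only one $1$-cluster. For $c\le B$, each $c$-cluster splits into at most $u_c/\ell_c+1\le Q_c$ clusters of index $c+1$.

For $b\le B$, (2) shows that the pairs $(a,k)$ with $a$ in a given $b$-cluster and $k\in\mathcal I_b$ meet at most $Q_b$ classes. At level $B+1$, clusters and classes coincide.

*Classes.* We decode the surprises in order. Let $\bar a_n$ be the vector in the first pair of $\Gamma_n$, under a fixed ordering. For $1\le\beta\le B$, the *$\beta$-list* at step $n$ consists of the $\bar a_l$ of earlier surprises with $b_l>\beta$. The decoder already knows it. Let $\beta_n$ be the largest $\beta<b_n$ whose list spans $\bar a_n$, or $0$ if there is none. The advice gives $\beta_n$.

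We claim that the decoder can find the $(\beta_n+1)$-cluster of $\bar a_n$. This is trivial if $\beta_n=0$, so let $\beta=\beta_n\ge1$. For each $a\in\mathcal A$ spanned by the $\beta$-list, with relation $z_0a=\sum_lz_l\bar a_l$, compute $\hat y(a)=\sum_lz_ly_l/z_0$. By (4),

$$|\hat y(a)-\langle a,\theta\rangle|\le5M^6u_{\beta+1}.$$

Let $a^*$ be the first minimizer of $|\hat y(a)-y_n|$. Since $\bar a_n$ is a candidate, (4) gives

$$|\langle a^*-\bar a_n,\theta\rangle|\le20M^6u_{\beta+1}<\ell_\beta .$$

By (1), $a^*$ lies in the required cluster, which proves the claim. The advice then identifies $\Gamma_n$ by an index with at most

$$\prod_{\beta_n<c\le\min\{b_n,B\}}Q_c$$

possible values.

*Counting.* Fix $c\le B$, and count the surprises whose product contains $Q_c$. At most $2p$ of them have $b_n=c$. Each of the others has $\beta_n<c<b_n$, so $\bar a_n$ is not spanned by the $c$-list and is then appended to it. By Lemma 7, this happens fewer than $2p$ times.

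We therefore admit only sequences $(\beta_n)$ that use each $Q_c$ at most $4p$ times. There are at most $(B+1)^{O(p^2)}=M^{O(p^2)}$ such sequences. For each, Lemma 4 bounds the number of index sequences by $\prod_cQ_c^{4p}=M^{O(p^2)}$.

Finally, doubling the timestamps doubles each $\rho$ and preserves each minimizer $a^*$. □

### C.3 Proof of Theorem 1

For each $S$ and each advice string, define an expert. It decodes the summary and applies Lemma 8 at steps that its list $Y$ declares routine. At other steps, beyond its horizon, or when a computation is undefined, it predicts a repeat of the last event.

On the event of Lemma 9, one expert equals the law of $e_{n+1}$ given $(H_n,Y)$ at every routine step. By $h^2\le D_{\rm KL}$ and the chain rule,

$$\sum_n\mathbb E\,h^2\big(\tilde P_n,\tilde P(\cdot\mid H_n,Y)\big)\le\sum_nI(Y;e_{n+1}\mid H_n)\le\mathsf H(Y)=O(p^2\log M).$$

Each of the $O(p^2)$ surprises costs at most $2$. The failure event costs at most $2N\cdot2/M\le4$. Hence

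$$\mathbb E_{\tilde P}\min_{\text{experts }\gamma\text{ of }S}\ \sum_nh^2(\tilde P_n,F^\gamma_n)=O(p^2\log M).$$

Divide $\pi(S)$ equally among the experts of $S$, normalize, and apply Lemma 2 to all experts together. This proves the bound under $\tilde P$. Proposition 1 and Lemma 1 transfer it to $P_{S,\theta}$.

*Equivariance.* Every expert commutes with doubling. In Lemma 2, choose the derivatives on histories with $\max_l|\tau_l|\in[1,2)$ and transport them by powers of two. When all timestamps are zero, no unit can be decoded and every expert predicts time zero. On such histories, use ratios of point masses at the atoms of $F_n$, and $1$ elsewhere. By induction, the weights are invariant under doubling, so $F$ commutes with it.

Let $F^{(t)}$ multiply the history by $2^t$, apply $F$, and scale back. It has period one in $t$, so $\int_0^1F^{(t)}dt$ is scale-equivariant. The risk of $F^{(t)}$ at $\theta$ equals that of $F$ at $2^t\theta$. By convexity, the average obeys the same bound.

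For extended schedulers, apply the construction to the approximations from Lemma 3 and use Lemma 1. The statement about nearby laws is also Lemma 1. □

### C.4 Proof of Corollary 1

A superscript $c$ will denote marks renamed by first appearance, with times unchanged. Passing from $e^c_{n+1}$ to $e^\circ_{n+1}$ is a bijection given $H_n^c$ when $\tau_n>0$, so it preserves $h$. We use the same symbol for a law in both coordinates.

For each value $z$, consider drawing $S$ given $Z=z$, running it, and renaming the marks. This is itself a scheduler $S_z$. By conditional independence, its oracle $P'_n$ is the law of $e^c_{n+1}$ given $(Z,\theta,H^c_n)$. Theorem 1, with $\pi$ the law of $Z$, gives an equivariant $F$ with

$$\sum_n\mathbb E\,h^2(P'_n,F_n)\le C\big(\mathsf H(Z)+p^2\log M\big).$$

Let $\sigma$ be the first permutation of $\{1,\dots,K\}$ that restores the original marks of $H_N$. Then $H_n$ is a function of $(\sigma,H_n^c)$, so

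$$\sum_n\mathbb E\,h^2(O_n,P'_n)\le\sum_nI(S,\sigma;e^c_{n+1}\mid Z,\theta,H^c_n)\le I(S;H_N\mid Z,\theta)+\log K!.$$

The triangle inequality now bounds $\sum_n\mathbb E\,h^2(O_n,F_n)$.

On $\{\tau_n>0\}$, equivariance makes the normalized forecast $F_n$ a function of $X_n$. Also $\Pi_n=\mathbb E[O_n\mid X_n]$. Convexity gives $h^2(\Pi_n,F_n)\le\mathbb E[h^2(O_n,F_n)\mid X_n]$. Therefore

$$\mathbb E\big[\mathbf 1\{\tau_n>0\}\,h^2(O_n,\Pi_n)\big]\le4\,\mathbb E\,h^2(O_n,F_n).$$

Sum over $n$. □

## D The Quadratic Price

### D.1 Proof of Theorem 2

Let $q=\lfloor p/2\rfloor$, and let $Q=2^k$ be the largest power of two that is at most $M/(10q^2)$. Since $M\ge25p^4$, we have $Q\ge\sqrt M$. Put $J=4qQ$.

The simulator logs an event at time $0$ and then runs rounds $r=1,\dots,q$. In round $r$ it does the following.

1. It draws $a$ uniformly from $\{0,\dots,Q-1\}^q$.
2. It runs a chain with $a_i$ delays $\theta_i$ for each $i\le q$, followed by $J$ delays $\theta_{q+r}$. Only the last event is logged.
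3. It logs $qk$ events, spaced $\theta_1$ apart, whose marks are the bits of $a$.

It stops after $N$ logged events. If the rounds end earlier, it continues with constant marks spaced $\theta_1$ apart. It uses at most $N+5q^2Q\le M$ nodes and logs at least $\min\{N/4,q^2k\}$ bits.

The chain has length $\Lambda=J\theta_{q+r}+\sum_{i\le q}a_i\theta_i$. Almost surely the coordinates of $\theta$ are rationally independent. The oracle then recovers $a$ from $\Lambda$ and predicts each bit with certainty.

Now condition on $\theta_1,\dots,\theta_q$ and the earlier rounds. For every $a$, the variable $\Lambda$ is uniform on an interval of length $J$ containing $[3J/2,2J]$. With probability $1/2$ it falls in $[3J/2,2J]$, and then $a$ is still uniform given $\Lambda$. On that event, each bit is a fair coin given the log so far.

A forecast that gives probabilities $f_0,f_1$ to the two marks then has expected squared Hellinger loss at least $2-\sqrt{f_0}-\sqrt{f_1}\ge2-\sqrt2$. The expected risk is therefore at least $\frac12(2-\sqrt2)\min\{N/4,q^2k\}$. Finally, $q\ge p/3$ and $k\ge\frac12\log_2M$. □

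### D.2 Proof of Theorem 3

Write $\bar\theta=(1,\theta)$, and let $\|\cdot\|$ be the supremum norm on $\mathbb Z^{p+1}$. The *cell* $\mathcal C_Q(\theta)$ is the set of $\theta'\in[1,2]^p$ such that $\langle a,\bar\theta'\rangle$ and $\langle a,\bar\theta\rangle$ have the same sign whenever $\|a\|\le Q$.

**Lemma 10 (Cells are small).** *For almost every $\theta$, $\operatorname{vol}\mathcal C_Q(\theta)\le Q^{-p(p+1)+o(1)}$.*

*Proof.* For $a\ne0$ and $\varepsilon<1$, the set of $\theta\in[1,2]^p$ with $|\langle a,\bar\theta\rangle|\le\varepsilon$ has volume $O_p(\varepsilon/\|a\|)$. By Borel–Cantelli, almost every $\theta$ satisfies

$$\min_{0<\|a\|\le(2p+1)R}|\langle a,\bar\theta\rangle|\ge R^{-p-o(1)}\qquad(R\to\infty).\tag{5}$$

Fix such a $\theta$. For $\theta'\in[1,2]^p$, the symmetric convex body

$$\{x\in\mathbb R^{p+1}:\ |x_1|,\dots,|x_p|\le R,\ \ |\langle x,\bar\theta'\rangle|\le R^{-p}\}$$

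has volume $2^{p+1}$, and its points have norm at most $(2p+1)R$. By Minkowski's second theorem (Cassels, 1959), its successive minima have product at most one. In particular, it contains a nonzero integer point $a'$.

For the body at $\theta$, (5) shows that the first minimum is at least $R^{-o(1)}$. The last is therefore at most $R^{o(1)}$. This gives linearly independent integer vectors $a^{(0)},\dots,a^{(p)}$ with

$$\|a^{(i)}\|\le R^{1+o(1)},\qquad|\langle a^{(i)},\bar\theta\rangle|\le R^{-p+o(1)}.$$

By (5) again, there is an integer $J=R^{o(1)}$, not depending on $\theta'$, such that $|\langle a^{(i)},\bar\theta\rangle|\le J|\langle a',\bar\theta\rangle|$ for all $i$. These inequalities are determined by the signs of the forms $a'$ and $Ja'\pm a^{(i)}$, whose norms are at most $R^{1+o(1)}$.

Take $R=Q^{1-\delta}$ with $\delta\in(0,1)$ fixed and $Q$ large. The inequalities then hold at every $\theta'\in\mathcal C_Q(\theta)$, which gives $|\langle a^{(i)},\bar\theta'\rangle|\le JR^{-p}$ for all $i$. The $a^{(i)}$ have a nonzero integer determinant, so these bounds define a parallelepiped of volume at most $(2JR^{-p})^{p+1}$. It contains the cone $\{t\bar\theta':0\le t\le1,\ \theta'\in\mathcal C_Q(\theta)\}$, whose volume is $\operatorname{vol}\mathcal C_Q(\theta)/(p+1)$. Let $\delta\to0$. □

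*Upper bound.* Up to event $N$, every scheduled time is $\langle a,\bar\theta\rangle\le2N$ with $a\ge0$ and $\|a\|_1\le N$. So $\mathcal C_{2N}(\theta)$ determines all comparisons and integer parts, and hence the law of $H_N$. At most $m=(4N+1)^{p+1}$ hyperplanes cut $\mathbb R^p$ into at most $(m+1)^p$ open regions. Therefore $I(\theta;H_N)\le p\log(m+1)=p(p+1)\log N+O_p(1)$.

*Lower bound.* We use Corollary 1.9 of Kane et al. (2017). For a finite set $\mathcal H\subset\mathbb Z^d$ with entries bounded by $Q$, it gives a deterministic decision tree that finds $\operatorname{sign}\langle a,x\rangle$ for all $a\in\mathcal H$. The tree makes $O(d\log(dQ)\log|\mathcal H|)$ sign queries, each to a vector in $\mathcal H$ or $\mathcal H-\mathcal H$. Thus $O_p(\log^2Q)$ queries of norm at most $2Q$ determine $\mathcal C_Q(\theta)$.

The simulator runs these trees for $Q=2,4,8,\dots$. To answer a nonzero query $a=a^+-a^-$, it starts two chains at the same event. Their delay counts are $a^+$ and $a^-$, each with one extra unit delay. The first chain to finish cancels the other, and its last mark names the winner. All other events carry a third mark. Races tie only for a null set of $\theta$.

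Each query takes $O_p(Q)$ events. By event $N$, the simulator has therefore completed a stage with $Q=N^{1-o(1)}$. The log is a function of $\theta$ and determines $\mathcal C_Q(\theta)$. By Lemma 10, for almost every $\theta$,

$$-\log\Pr\big(H_N=H_N(\theta)\big)\ge-\log\operatorname{vol}\mathcal C_Q(\theta)\ge\big(p(p+1)-o(1)\big)\log N.$$

The left side is nonnegative and has mean $I(\theta;H_N)$. Divide by $\log N$ and apply Fatou's lemma. □
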